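# Local Steps Accelerate Federated Optimization in the Geometries of Adam and Muon: Minimax Rates under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex objectives in the Euclidean norm, accelerated minibatching is worst-case optimal when clients are arbitrarily heterogeneous, so local training brings no gain. We show that this conclusion fails in the max norm and the spectral norm, the geometries associated with Adam and Muon. Consider $n$ clients, $T$ rounds, $K$ stochastic gradients per client and round, smoothness $L$, radius $R$, and noise level $\bar\sigma$. We prove that the minimax error in high dimension is, up to logarithmic factors,
$$\min\left\{\frac{LR^2}{T}+\frac{\bar\sigma R}{\sqrt{nKT}},\quad \frac{LR^2}{T^2}+\frac{LR^2}{KT}+\frac{\bar\sigma R}{\sqrt{KT}}\right\}.$$
The first expression is the best rate of any minibatch method. The second is attained by a new local method whose drift trackers also determine its preconditioner. With exact gradients, it needs about the square root of the rounds required by every minibatch method, while using a near-optimal number of sequential gradients. No similarity between clients is assumed. The spectral case uses an explicit regularizer built from matrix relative entropies. We also treat partial participation and weakly convex objectives.

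## I. Introduction

Federated learning relies on clients taking several steps between communications. Control variates, as in SCAFFOLD [2], compensate for the resulting drift toward individual client objectives. Chen, Wang, Han, Zehtabi, and Brinton [1] studied this compensation for Adam, SOAP, and Muon. They argued that gradients should be corrected before entering the optimizer's state, and they proved convergence without a heterogeneity term. Their bounds treat the number of local steps and the participation fractions as constants. Whether local adaptive training saves any communication is therefore left open.

Euclidean theory suggests that it does not. Without similarity between clients, a server can spend each round on one large batch and still obtain the optimal convex rate [3], [4]. Adam and Muon, however, are designed around the max norm and the spectral norm [5], [6]. In these norms, gradient methods cannot be accelerated [7].

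This leads to two questions:

1. *In the geometries of Adam and Muon, can drift-corrected local steps outperform every minibatch method under arbitrary heterogeneity?*
2. *What is the optimal error as a function of the numbers of rounds, local steps, and clients?*

**Key Challenges.** The usual accelerated and splitting methods need a regularizer that is strongly convex in the norm of the problem. On the $d$-dimensional unit cube, such a regularizer has range $\Omega(d)$. A changing preconditioner can avoid this cost, but its changes must then be controlled on every client. The clients also cannot afford to solve a fresh subproblem to full accuracy in each round.

**Our Approach and Contributions.** We introduce Federated Adaptive Coupled Tracking (FA-CT). It updates a client's model and tracker jointly through one convex potential, which only has to control their inner product.

- We prove that FA-CT attains error $\widetilde O(LR^2/T^2+LR^2/(KT)+\bar\sigma R/\sqrt{KT})$ in both geometries (Theorem V.5). It exchanges a constant number of model-sized vectors per client and round.
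- We prove matching lower bounds for randomized algorithms (Theorem V.6). The better of FA-CT and a minibatch method is minimax optimal up to logarithms.
- We construct an explicit potential of size $O(\log^2 d)$ for the spectral norm (Lemma V.3).
- We determine the noiseless rate under partial participation, and we obtain a stationarity guarantee for weakly convex clients (Corollaries V.7 and V.8).

## II. Related Works

**Benefits of local steps.** Arjevani and Shamir [3] and Woodworth, Patel, and Srebro [4] established the Euclidean limits for heterogeneous clients, under structural restrictions on the algorithm. ProxSkip [8] uses local steps to match accelerated gradient descent. For identical clients, Woodworth et al. [9] showed that either accelerated minibatching or training on one machine is near-optimal. Gains under Hessian similarity are studied in [10]–[12]. In our setting, clients can be unrelated and both simple strategies can be polynomially suboptimal.

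**Adaptive optimizers and their geometry.** Federated Muon-type methods are analyzed in [1], [13], [14]. Guzmán and Nemirovski [7] proved a $\widetilde\Omega(1/T)$ bound for smooth minimization over max-norm and spectral-norm balls. Diakonikolas and Guzmán [15] extended such bounds to parallel queries. Xie et al. [6] obtain acceleration under adaptive smoothness, whose constant can exceed $L$ by a dimension factor. We use ordinary smoothness. To our knowledge, the best previous round bound without polynomial dimension dependence in this setting is the $O(LR^2/\varepsilon)$ of the Frank–Wolfe method.

**Sources of the techniques.** Our max-norm potential is a signed version of Sherman's area-convex regularizer [16]. Jambulapati and Tian [17] extended that regularizer to games between a box and a spectraplex; we need both variables to be matrices. Kalton, Konyagin, and Veselý [18] related difference-of-convex decompositions of quadratic forms to martingale transforms, whose constants for matrices are logarithmic [19]. These results motivate our construction, but our proofs do not use them.

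The server step is a non-Euclidean analogue of Spingarn's partial inverse method [20]. Separating gradient cost from communication cost follows the idea of sliding [21]. Querying gradients at running averages follows [22], [23]. The lower bounds combine the chains of [3], [7] with the random gating of [9], [24].

## III. Background and Preliminaries

**Norms.** The parameter space $E$ has $d$ scalar parameters and is one of the following.

| Geometry | $E$ | $\lVert\cdot\rVert$ | Dual norm $\lVert\cdot\rVert_*$ | $r$ |
|---|---|---|---|---|
| Adam | $\mathbb R^d$ | max norm | $\ell_1$ norm | $d$ |
| Muon | $\mathbb R^{d_1\times d_2}$ | spectral norm | nuclear norm | $\min(d_1,d_2)$ |

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm. In both cases,
$$\|x\|_2\le\sqrt r\,\|x\|,\qquad \|g\|_*\le\sqrt r\,\|g\|_2.$$
The symbol $\operatorname{avg}_i$ averages over clients. The letters $c,C,C_0$ denote positive absolute constants.

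**System model.** The clients minimize $f=\operatorname{avg}_i f_i$ over $\mathcal X=\{x:\|x\|\le R\}$. Fix a minimizer $x^*$ and put $\Delta(x)=f(x)-f(x^*)$.

We use the intermittent communication model of [9]. In each of $T$ rounds, every client makes $K$ sequential stochastic gradient queries to its own objective, at points of $\mathcal X$. A query may depend on shared randomness, all answers from earlier rounds, and that client's earlier answers in the current round. The output $\hat x\in\mathcal X$ may depend on all answers.

**Minibatch methods.** We call an algorithm a *minibatch method* if all $nK$ queries of a round are chosen at the start of that round. The queries may be at different points. This class contains server-side Adam and Muon with any momentum rule.

## IV. Coupling the Tracker and the Optimizer

### A. Motivation and Challenges

The ideal tracker of client $i$ is $\nabla f_i(x^*)-\nabla f(x^*)$. Suppose that a method can start from trackers with dual-norm error $\zeta$ and reach objective error about $R\zeta/M$ in $M$ rounds.

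For smooth convex clients, gradients at a point with objective gap $\Delta$ give trackers with $\zeta=O(\sqrt{L\Delta})$. The gap can then be reduced by a constant factor in $O(\sqrt{LR^2/\Delta})$ rounds. Repeating this gives acceleration, because each stage improves the trackers used by the next.

To obtain the rate $R\zeta/M$, we must control products of model errors and tracker errors. For $w=(x,y)$, let $q(w)=\langle x,y\rangle$. A *coupling potential of size* $\kappa\ge1$ is a function $\Phi$ on $\{x:\|x\|\le1\}\times E$ such that:

- (P1) $\Phi$ is lower semicontinuous and strongly convex in the Euclidean norm, with some positive modulus.
- (P2) $\Phi+q$ is convex.
- (P3) $0\le\Phi(x,y)\le\kappa(1+\|y\|_*^2)$.

The modulus in (P1) does not enter any rate.

### B. Federated Adaptive Coupled Tracking

FA-CT runs in stages. For a stage of length $M$ with tracker centers $c_i$, define on $\mathcal X\times E$
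$$\Phi_i(x,y)=\rho R\,\Phi\Big(\frac xR,\frac{y-c_i}{\rho}\Big)+\frac\mu2\|x\|_2^2,\qquad \rho=\frac{384\kappa LR}{M},\qquad \mu=\frac{2\sigma}{R}\sqrt{\frac{M}{rK}}. \tag{1}$$
Here $L$ and $\sigma$ are the smoothness and noise parameters of Section V. Let
$$\Psi_i(\theta)=\max_{w\in\mathcal X\times E}\{\langle\theta,w\rangle-\Phi_i(w)\},\qquad \mathcal P_i=\nabla\Psi_i .$$
By (P1), $\mathcal P_i(\theta)$ is the unique maximizer and is continuous in $\theta$. It converts a state $\theta\in E\times E$ into a model and a tracker. The local weights are
$$\omega_k=\frac{2k}{K(K+1)},\qquad W_k=\sum_{l\le k}\omega_l,\qquad \gamma_k=\frac{\omega_k}{W_k}=\frac2{k+1}.$$

**Algorithm 1: One stage of FA-CT.** The inputs are $x^\circ\in\mathcal X$ and an integer $M\ge1$.

1. Over $M$ rounds, client $i$ averages $KM$ stochastic gradients at $x^\circ$ to obtain $\hat g_i$. Set $c_i=\hat g_i-\operatorname{avg}_j\hat g_j$, $\theta_i=0$, and $a_i=x^\circ$.
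2. For $t=0,\dots,M-1$:

   **(a) Server step.** Replace each $\theta_i$ by $\theta_i+(p_i,p_0)$, where $p_0,\dots,p_n\in E$ minimize $\sum_i\Psi_i(\theta_i+(p_i,p_0))$ subject to $\sum_{i=1}^np_i=0$. By Lemma A.1, afterwards
   $$\mathcal P_i(\theta_i)=(x^t,y_i^t)\ \text{ with a common }x^t,\qquad \sum_i y_i^t=0. \tag{2}$$
   Send $\theta_i$ to client $i$.

   **(b) Local steps.** Set $m_i^{t,0}=0$. For $k=1,\dots,K$, client $i$ draws a stochastic gradient $g_i^{t,k}$ at $a_i$ and solves
   $$\begin{aligned}m_i^{t,k}&=(1-\gamma_k)m_i^{t,k-1}+\gamma_k\big(g_i^{t,k}-y_i^t,\ x_i^{t,k}-x^t\big),\\ (x_i^{t,k},y_i^{t,k})&=\mathcal P_i(\theta_i-m_i^{t,k}).\end{aligned} \tag{3}$$
   It then updates $a_i\leftarrow a_i+\dfrac{\omega_k}{M+t+W_k}(x_i^{t,k}-a_i)$.

   **(c) Upload.** Client $i$ sends $m_i^{t,K}$, and the server sets $\theta_i\leftarrow\theta_i-m_i^{t,K}$.
3. Return $\hat x=\operatorname{avg}_i a_i$.

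A stage takes $2M$ rounds, and the server can compute $\hat x$ from the uploads. Equation (3) is implicit, but it has a unique solution and needs no further access to $f_i$. As advocated in [1], the correction enters before the momentum and the nonlinear map.

**Remark IV.1 (The preconditioner).** For our max-norm potential, steps (a) and (b) separate over coordinates. If $(x,y)=\mathcal P_i(\theta_x,\theta_y)$, then coordinatewise
$$x=\operatorname{clip}_{[-R,R]}\left(\frac{\theta_x}{\frac2R\sqrt{(y-c_i)^2+\rho^2/d^2}+\mu}\right).$$
As in Adam, accumulated gradients are divided by a coordinatewise scale. Here the scale measures how far the tracker has moved from its center.

## V. Convergence Analysis

**Assumption V.1 (Objectives).** For some $L>0$ and $\lambda\in[0,L]$, every $f_i$ satisfies, for all $x,u\in E$,
$$\|\nabla f_i(x)-\nabla f_i(u)\|_*\le L\|x-u\|,\qquad f_i(u)\ge f_i(x)+\langle\nabla f_i(x),u-x\rangle-\tfrac\lambda2\|u-x\|^2.$$
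The convex case is $\lambda=0$.

**Assumption V.2 (Noise).** Each query returns $\nabla f_i(x)+\xi$, using a fresh independent sample. Given the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_2^2\le\sigma^2$.

This is the variance assumption of [1]. We put $\bar\sigma=\sqrt r\,\sigma$, the corresponding noise level in the dual norm. No assumption relates the objectives of different clients.

**Lemma V.3 (Explicit potentials, proof in Appendix D).** There are explicit coupling potentials with $\kappa\le C\log(2d)$ for the max norm and $\kappa\le C\log^2(2d)$ for the spectral norm.

**Lemma V.4 (One stage, proof in Appendix C).** Under Assumptions V.1 and V.2, Algorithm 1 satisfies
$$\mathbb E\Delta(\hat x)\le\frac35\Delta(x^\circ)+\frac{200\kappa^2LR^2}{M^2}+\frac{3LR^2}{KM}+\frac{2\bar\sigma R}{\sqrt{KM}}+\frac{\bar\sigma^2}{LKM}+4\lambda R^2 .$$

**Theorem V.5 (FA-CT, proof in Appendix B).** Under Assumptions V.1 and V.2, let $\varepsilon>0$ satisfy $\varepsilon\ge120\lambda R^2$. With the initialization and stage lengths of Appendix B, FA-CT reaches $\mathbb E\Delta(\hat x)\le\varepsilon$ within
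$$C\left(1+\kappa\sqrt{\frac{LR^2}{\varepsilon}}+\frac{LR^2}{K\varepsilon}+\frac{\bar\sigma^2R^2}{K\varepsilon^2}\right)\quad\text{rounds.} \tag{4}$$

Let $\mathcal E$ be the infimum, over $T$-round algorithms, of the worst-case expected error under Assumptions V.1 and V.2 with $\lambda=0$. Define $\mathcal E_{\rm mb}$ in the same way over minibatch methods. Put
$$\varepsilon_{\rm mb}=\frac{LR^2}{T}+\frac{\bar\sigma R}{\sqrt{nKT}},\qquad \varepsilon_{\rm loc}=\frac{LR^2}{T^2}+\frac{LR^2}{KT}+\frac{\bar\sigma R}{\sqrt{KT}}.$$

**Theorem V.6 (Minimax rates, proof in Appendices B and E).** In either geometry, if $n\ge2$ and $r\ge C_0(nKT)^4$, then
$$\frac{c\,\min\{\varepsilon_{\rm mb},\varepsilon_{\rm loc}\}}{\log^2(nKT)}\le\mathcal E\le C\kappa^2\min\{\varepsilon_{\rm mb},\varepsilon_{\rm loc}\},$$
$$\frac{c\,\varepsilon_{\rm mb}}{\log(2T)}\le\mathcal E_{\rm mb}\le C\varepsilon_{\rm mb}.$$
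The upper bounds hold in every dimension.

**What the Theorems Say.** Take exact gradients and $Q=LR^2/\varepsilon\ge\kappa^2$. In high dimension, every minibatch method needs $\Omega(Q/\log Q)$ rounds. With $K=\lceil\sqrt Q/\kappa\rceil$, FA-CT needs $O(\kappa\sqrt Q)$ rounds and $O(Q)$ gradients per client. Both counts are optimal up to logarithms.

With noise, and ignoring logarithms, local steps begin to help once $K$ exceeds $T\bar\sigma^2/(LR)^2$. Below this threshold, minibatching is optimal. Above it, FA-CT is optimal and additional clients do not improve the minimax rate.

**Corollary V.7 (Partial participation, proof in Appendix B).** In the setting of Theorem V.6, let $\sigma=0$. Suppose that only $S$ clients work in each round, on a possibly random schedule chosen in advance by the server. If $\tau=TS/n\ge2$, then the minimax error is
$$\frac{LR^2}{\tau^2}+\frac{LR^2}{K\tau}$$
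up to factors polylogarithmic in $d$.

The next result concerns unconstrained nonconvex problems. For matrices, it uses the nuclear-norm stationarity measure of [1].

**Corollary V.8 (Nonconvex clients, proof in Appendix B).** Under Assumptions V.1 and V.2, allow queries anywhere in $E$. Suppose $f(0)-\inf_E f\le F$ and $0<\varepsilon^2\le LF$. Running FA-CT on a sequence of balls gives $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$ within
$$C\left(\frac{\kappa\sqrt{\lambda L}\,F}{\varepsilon^2}+\frac{\kappa\sqrt{LF}}{\varepsilon}+\frac{LF}{K\varepsilon^2}+\frac{\bar\sigma^2LF}{K\varepsilon^4}\right)\quad\text{rounds.}$$

For large $K$ and small $\varepsilon$, this improves on the usual $LF/\varepsilon^2$ bound for server-side steepest descent whenever $\lambda\ll L/\kappa^2$.

**Scope of the Guarantees.** FA-CT works in the norms of Adam and Muon, but it is a different optimizer. We count gradients and rounds. In the spectral case, the data-independent subproblems are much more expensive than a Muon update. The logarithmic factors are not matched, and we do not claim that Corollary V.8 is optimal.

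### A. Proof Sketch

**Step 1: Local steps.** Update (3) produces a cross term between model movement and tracker movement. By (P2), the divergence of the potential covers this term.

**Step 2: Aggregation.** By (2), the corrections cancel across clients. This gives a regret bound that does not accumulate over rounds and holds for every choice of comparison trackers summing to zero.

**Step 3: Heterogeneity.** We choose the comparison trackers $\nabla f_i(\hat x)-\nabla f(\hat x)$. They account for the disagreement between local models. Their distance from the centers $c_i$ is controlled by the objective gaps at $x^\circ$ and $\hat x$, which yields a contraction.

**Step 4: Lower bounds.** Hidden sign vectors must be discovered in order. Alternating ownership limits discovery to one vector per round. Smoothness limits it to one per gradient, and noise slows it further.

## VI. Conclusion and Future Works

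In the max and spectral norms, corrected local steps give a nearly quadratic reduction in rounds over all minibatch methods when noise is small, even for unrelated clients. Together with minibatching, they attain the minimax convex rate up to logarithms at every noise level. It remains open whether Hessian dissimilarity can replace $L$ in the $T^{-2}$ term, and whether the spectral step can be implemented at a cost comparable to Muon.

---

# Supplemental Appendix

## Appendix A. Proof Roadmap and Core Lemmas

Appendix B proves the main results from the lemmas below and Lemmas V.3 and V.4. Appendix C proves Lemmas A.1–A.3 and V.4. Appendix D constructs the potentials, and Appendix E proves Lemma A.4.

**Lemma A.1 (Existence and stability).** The server step has a solution, and (2) holds. Equation (3) has a unique solution. If $\mu>0$, changing $g_i^{t,k}$ by $\xi$ changes $x_i^{t,k}$ by at most $\gamma_k\|\xi\|_2/\mu$ in the Euclidean norm.

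**Lemma A.2 (Regret).** On every outcome of Algorithm 1, for all $u\in\mathcal X$ and all $z_1,\dots,z_n\in E$ with $\sum_iz_i=0$,
$$\operatorname{avg}_i\sum_{t,k}\omega_k\Big[\langle g_i^{t,k},x_i^{t,k}-u\rangle-\langle z_i,x_i^{t,k}\rangle\Big]\le\operatorname{avg}_i\Phi_i(u,z_i).$$

**Lemma A.3 (Consequences of smoothness).** Let $a,x,u\in\mathcal X$, $0<\omega\le A$, and $a^+=a+(\omega/A)(x-a)$. Under Assumption V.1,
$$Af_i(a^+)\le(A-\omega)f_i(a)+\omega\big[f_i(u)+\langle\nabla f_i(a),x-u\rangle+2\lambda R^2\big]+\frac{2LR^2\omega^2}{A}, \tag{5}$$
$$\operatorname{avg}_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_*^2\le2L\big(\Delta(x)+8\lambda R^2\big). \tag{6}$$

**Lemma A.4 (Hard instances).** Let $n\ge2$ and $r\ge C(nKT)^4$. For each quantity below, there is a distribution over convex instances on which every algorithm has expected error at least $c$ times that quantity:

- (a) $LR^2/T^2$;
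- (b) $LR^2/(KT\log(2KT))$;
- (c) $\min\{LR^2/(T\log^2(nT)),\ \bar\sigma R/\sqrt{KT}\}$;
- (d) $\bar\sigma R/\sqrt{nKT}$;
- (e) for minibatch methods only, $LR^2/(T\log(2T))$.

The instances for (a), (b), and (e) have exact gradients.

## Appendix B. Proofs of the Main Convergence Results

### Proof of Theorem V.5

**Step 1: Initialize.** Put $\Delta_0=\max\{LR^2,\varepsilon\}$. Average all gradients drawn at $0$ during $\max\{1,\lceil64\bar\sigma^2R^2/(K\Delta_0^2)\rceil\}$ rounds to obtain $\hat g$. Let $\hat x_0$ minimize $\langle\hat g,\cdot\rangle$ on $\mathcal X$. Smoothness at $0$ and the lower bound in Assumption V.1 give
$$\Delta(\hat x_0)\le\tfrac12(L+\lambda)R^2+2R\|\hat g-\nabla f(0)\|_*. \tag{7}$$
The last term has expectation at most $\Delta_0/4$. Hence $\mathbb E\Delta(\hat x_0)\le\Delta_0$.

**Step 2: Restart.** Let $\Delta_s=(2/3)^s\Delta_0$. While $\Delta_s>\varepsilon$, obtain $\hat x_{s+1}$ by running a stage from $\hat x_s$ with
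$$M_s=\left\lceil C\left(\kappa\sqrt{\frac{LR^2}{\Delta_s}}+\frac{LR^2}{K\Delta_s}+\frac{\bar\sigma^2R^2}{K\Delta_s^2}\right)\right\rceil.$$
Whenever a stage is run, $\Delta_s\le LR^2$, and so $\bar\sigma^2/(LKM_s)\le\Delta_s/C$. For large $C$, the four terms containing $M$ in Lemma V.4 total at most $\Delta_s/30$. Also $4\lambda R^2\le\Delta_s/30$.

Since $3/5+1/15=2/3$, induction gives $\mathbb E\Delta(\hat x_s)\le\Delta_s$. The expression inside the ceiling is at least one, and each of its terms grows geometrically in $s$. Summing proves (4). ∎

### Proof of Theorem V.6

**Step 1: The local rate.** When $T$ exceeds an absolute constant, inverting (4) gives error at most $C\kappa^2\varepsilon_{\rm loc}$. For smaller $T$, apply (7) after one round.

**Step 2: The minibatch rate.** Set $a_0=0$ and $A_t=t(t+1)/2$. In round $t=1,\dots,T$, let $g_t$ average all $nK$ gradients at $a_{t-1}$. Its noise $\xi_t$ has variance at most $v^2=\sigma^2/(nK)$. With $\mu=vT^{3/2}/(\sqrt rR)$, define
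$$x_t\in\arg\min_{x\in\mathcal X}\Big\{\sum_{s\le t}s\langle g_s,x\rangle+\frac\mu2\|x\|_2^2\Big\},\qquad a_t=a_{t-1}+\frac t{A_t}(x_t-a_{t-1}).$$

The minimum value starts at zero and increases by at least $t\langle g_t,x_t\rangle$ in step $t$. Therefore $\sum_tt\langle g_t,x_t-x^*\rangle\le\mu rR^2/2$.

If $v>0$, removing $\xi_t$ changes $x_t$ by at most $t\|\xi_t\|_2/\mu$. Thus $-\mathbb E\langle\xi_t,x_t-x^*\rangle\le tv^2/\mu$. Summing (5) with $\omega=t$ and $A=A_t$ gives
$$\mathbb E\Delta(a_T)\le\frac{\mu rR^2/2+T^3v^2/\mu+4LR^2T}{A_T}\le\frac{8LR^2}T+\frac{3\bar\sigma R}{\sqrt{nKT}}.$$
If $v=0$, the two terms containing $\mu$ are absent. Running the better of the two methods proves the upper bounds.

**Step 3: The lower bounds.** If $\bar\sigma R/\sqrt{KT}\le LR^2/T$, parts (a), (b), and (c) of Lemma A.4 give $\mathcal E\ge c\,\varepsilon_{\rm loc}/\log^2(nKT)$. Otherwise, parts (c) and (d) give $\mathcal E\ge c\,\varepsilon_{\rm mb}/\log^2(nKT)$. Parts (d) and (e) give the bound on $\mathcal E_{\rm mb}$. ∎

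### Proof of Corollary V.7

Cycling through the clients simulates $\lfloor T/\lceil n/S\rceil\rfloor\ge\tau/4$ full rounds. The local rate then gives the upper bound.

For the lower bound, form $\lfloor n/2\rfloor$ pairs of clients, and give any remaining client the zero function. Assign each pair its own block of $\lfloor r/n\rfloor$ coordinates, using diagonal entries in the spectral case. On each block, draw an independent instance from Lemma A.4(a) for two clients and $\lceil6\tau\rceil$ rounds. The blocks are large enough if $C_0$ is large enough. The total error is $2/n$ times the sum of the errors of the pairs.

Fix the schedule. At least half of the pairs are active in at most $2TS/\lfloor n/2\rfloor\le6\tau$ rounds. For such a pair, condition on all other instances. The algorithm then induces a two-client algorithm with at most $6\tau$ rounds, so that pair has expected error at least $cLR^2/\tau^2$. Summing gives the first term. The same argument with Lemma A.4(b) gives the second. ∎

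### Proof of Corollary V.8

Put $\bar\lambda=\max\{\lambda,\varepsilon^2/F\}\le L$. Define
$$R_j=\frac{2^{-j}\varepsilon}{120\bar\lambda},\qquad \eta_j=2^{-j/2}\varepsilon,\qquad G_j(x)=\frac1{R_j}\Big(f(x)-\min_{\|u-x\|\le R_j}f(u)\Big).$$
A *$j$-step* from $x$ applies Theorem V.5 to the ball of radius $R_j$ around $x$, with accuracy $\eta_jR_j\ge120\lambda R_j^2$. Its output $x'$ satisfies
$$\mathbb Ef(x')\le f(x)-R_jG_j(x)+\eta_jR_j. \tag{8}$$

Starting from $0$, take $N=\lceil F/(\varepsilon R_0)\rceil$ consecutive $0$-steps. Select one of their starting points uniformly at random. Telescoping (8) gives $\mathbb EG_0\le2\varepsilon$ at this point.

Next, for $j=1,\dots,J:=\lceil\log_2(L/\bar\lambda)\rceil$, take one $j$-step from the current point $x$. Keep $x$ or $x'$ with equal probability. The ball of radius $R_j$ around $x'$ lies in the ball of radius $2R_j$ around $x$, so
$$f(x')-R_jG_j(x')\ge f(x)-2R_jG_{j-1}(x).$$
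Together with (8), this gives $\frac12(G_j(x)+\mathbb EG_j(x'))\le G_{j-1}(x)+\eta_j/2$.

Smoothness gives $\|\nabla f(x)\|_*\le G_J(x)+LR_J/2$. At the final point, therefore,
$$\mathbb E\|\nabla f\|_*\le2\varepsilon+\tfrac12\sum_{j\ge1}\eta_j+\varepsilon/240\le4\varepsilon.$$

By (4), a $j$-step costs
$$O\Big(1+2^{-j/4}\kappa\sqrt{L/\bar\lambda}+\frac{2^{-j/2}L}{K\bar\lambda}+\frac{2^j\bar\sigma^2}{K\varepsilon^2}\Big)$$
rounds. Sum over all steps, using $N\le121\bar\lambda F/\varepsilon^2$, $2^J\le2L/\bar\lambda$, and $\varepsilon^2/F\le\bar\lambda\le L$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## Appendix C. Proofs of the Core Lemmas

We first record the inequality supplied by (P2). Fix $\theta$, let $\bar w=(\bar x,\bar y)=\mathcal P_i(\theta)$, and define
$$D(w)=\Phi_i(w)-\Phi_i(\bar w)-\langle\theta,w-\bar w\rangle\ge0.$$
Then, for every $w=(x,y)\in\mathcal X\times E$,
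$$D(w)\ge\tfrac\mu2\|x-\bar x\|_2^2+\max\{0,-q(w-\bar w)\}. \tag{9}$$

To see this, let $e\in\{0,1\}$ and $Q(h)=e\,q(h)-\frac\mu2\|h_x\|_2^2$, where $h_x$ is the first component of $h$. By (1), (P1), and (P2), the function $h\mapsto D(\bar w+h)+Q(h)$ is convex. It vanishes at $0$. Hence, for $0<s\le1$,
$$D(\bar w+h)+Q(h)\ge s^{-1}\big(D(\bar w+sh)+Q(sh)\big)\ge sQ(h).$$
Letting $s\to0$ proves (9).

### Proof of Lemma A.1

Each $\Phi_i$ is bounded on a neighborhood of $0$, so $\Psi_i$ is coercive. The server problem therefore has a minimizer. Optimality in $p_1,\dots,p_n$ makes the first components of $\mathcal P_i(\theta_i)$ equal. Optimality in $p_0$ makes the second components sum to zero. This is (2).

Equation (3) asks that $x_i^{t,k}$ be a fixed point of a continuous map from $\mathcal X$ to itself. Brouwer's theorem provides one.

Consider solutions $(m,w)$ and $(m',w')$ for gradients $g$ and $g'$. Let $h=w-w'$ and $I=\langle m'-m,h\rangle$. Equation (3) gives
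$$I=-\gamma_k\langle g-g',h_x\rangle-\gamma_kq(h).$$
Adding (9) at $w$ and at $w'$ gives
$$I\ge\mu\|h_x\|_2^2+2\max\{0,-q(h)\}.$$
Since $\gamma_k\le1$, we obtain $\mu\|h_x\|_2^2\le\gamma_k\|g-g'\|_2\|h_x\|_2$, which is the stability claim. If $g=g'$, the two displays give $I\le I/2$. Strong convexity then forces $h=0$. ∎

### Proof of Lemma A.2

**Step 1: One client in one round.** Fix $i$ and $t$, and suppress these indices. Write $\bar w=(\bar x,\bar y)=(x^t,y_i^t)$, $w_k=(x_k,y_k)$, and $v_k=(g_k-\bar y,x_k-\bar x)$. Define
$$H(m)=\Psi(\theta-m)-\Psi(\theta)+\langle m,\bar w\rangle=\max_w\{-\langle m,w-\bar w\rangle-D(w)\}.$$
For $m=m_k$, the maximum is attained at $w_k$. Since $W_km_k=W_{k-1}m_{k-1}+\omega_kv_k$,
$$W_kH(m_k)\le W_{k-1}H(m_{k-1})-\omega_k\big[\langle v_k,w_k-\bar w\rangle+D(w_k)\big].$$
Now
$$\langle v_k,w_k-\bar w\rangle=\langle g_k-\bar y,x_k-\bar x\rangle+q(w_k-\bar w),$$
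and $q(w_k-\bar w)+D(w_k)\ge0$ by (9). Since $W_0=0$ and $W_K=1$, summing gives
$$H(m_K)\le-\sum_k\omega_k\langle g_k-\bar y,x_k-\bar x\rangle. \tag{10}$$

**Step 2: Telescope over rounds.** Put $u_i=(u,z_i)$ and
$$\Lambda=\operatorname{avg}_i\big[\Psi_i(\theta_i)+\Phi_i(u_i)-\langle\theta_i,u_i\rangle\big]\ge0.$$
Initially $\Lambda\le\operatorname{avg}_i\Phi_i(u_i)$, because $\Phi_i\ge0$ implies $\Psi_i(0)\le0$. The server step does not increase $\Lambda$, since it does not increase $\sum_i\Psi_i(\theta_i)$ and $\sum_i\langle(p_i,p_0),u_i\rangle=0$.

The upload changes the term of client $i$ by $H(m_K)+\langle m_K,u_i-\bar w\rangle$. By (10) and $m_K=\sum_k\omega_kv_k$, this change is at most
$$\sum_k\omega_k\big[\langle g_k,u-x_k\rangle+\langle z_i,x_k\rangle\big]-\langle y_i^t,u\rangle-\langle z_i-y_i^t,x^t\rangle.$$
The last two terms average to zero, by (2) and $\sum_iz_i=0$. Sum over $t$ and use $\Lambda\ge0$. ∎

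### Proof of Lemma A.3

Smoothness and $\|x-a\|\le2R$ give
$$Af_i(a^+)\le Af_i(a)+\omega\langle\nabla f_i(a),x-a\rangle+2LR^2\omega^2/A.$$
Combining this with $f_i(a)+\langle\nabla f_i(a),u-a\rangle\le f_i(u)+2\lambda R^2$ proves (5).

For (6), let $\phi_i(v)=f_i(v)-f_i(x^*)-\langle\nabla f_i(x^*),v-x^*\rangle$. Take a steepest descent step for $\phi_i$ from $x$, of length $\|\nabla\phi_i(x)\|_*/L\le2R$. Its endpoint $v$ is within $4R$ of $x^*$, so
$$-8\lambda R^2\le\phi_i(v)\le\phi_i(x)-\|\nabla\phi_i(x)\|_*^2/(2L).$$
Average over $i$. Optimality of $x^*$ gives $\langle\nabla f(x^*),x-x^*\rangle\ge0$, and hence $\operatorname{avg}_i\phi_i(x)\le\Delta(x)$. ∎

### Proof of Lemma V.4

**Step 1: Convert regret to objective error.** Let $\xi_i^{t,k}$ be the noise in $g_i^{t,k}$, and let $a_i$ denote its final value. Sum (5) with $u=x^*$, $\omega=\omega_k$, and $A=M+t+W_k$. Since $\sum_k\omega_k^2\le2/K$,
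$$2Mf_i(a_i)\le M\big[f_i(x^\circ)+f_i(x^*)+2\lambda R^2\big]+\sum_{t,k}\omega_k\langle g_i^{t,k}-\xi_i^{t,k},x_i^{t,k}-x^*\rangle+\frac{4LR^2}K.$$

Apply Lemma A.2 with $u=x^*$ and $z_i=\nabla f_i(\hat x)-\nabla f(\hat x)$. This choice is allowed because the lemma holds on every outcome. Since $2Ma_i=Mx^\circ+\sum_{t,k}\omega_kx_i^{t,k}$,
$$\operatorname{avg}_i\sum_{t,k}\omega_k\langle z_i,x_i^{t,k}\rangle=2M\operatorname{avg}_i\langle z_i,a_i\rangle.$$
Assumption V.1 at $\hat x=\operatorname{avg}_ia_i$ gives
$$\operatorname{avg}_if_i(a_i)\ge f(\hat x)+\operatorname{avg}_i\langle z_i,a_i\rangle-2\lambda R^2.$$
The terms $\langle z_i,a_i\rangle$ cancel. Dividing by $M$ leaves
$$2\Delta(\hat x)\le\Delta(x^\circ)+\frac{\operatorname{avg}_i\Phi_i(x^*,z_i)}M+\frac{4LR^2}{KM}+6\lambda R^2+\mathcal N, \tag{11}$$
where $\mathcal N=-M^{-1}\operatorname{avg}_i\sum_{t,k}\omega_k\langle\xi_i^{t,k},x_i^{t,k}-x^*\rangle$.

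**Step 2: Bound the noise.** If $\sigma=0$, then $\mathcal N=0$. Otherwise, compare $x_i^{t,k}$ with the solution of (3) after removing $\xi_i^{t,k}$. That solution is determined before the noise is drawn. Lemma A.1 therefore gives
$$\mathbb E\mathcal N\le\frac{\sigma^2}\mu\sum_k\omega_k\gamma_k\le\frac{4\sigma^2}{K\mu}=\frac{2\bar\sigma R}{\sqrt{KM}}.$$

**Step 3: Bound the tracker error.** Put $\zeta^2=\operatorname{avg}_i\|z_i-c_i\|_*^2$. Subtracting the client average at most doubles a root-mean-square norm, so
$$\zeta^2\le4\operatorname{avg}_i\|\nabla f_i(\hat x)-\hat g_i\|_*^2.$$
Insert $\nabla f_i(x^*)$ and $\nabla f_i(x^\circ)$, and apply (6) twice:
$$\mathbb E\zeta^2\le24L\big(\mathbb E\Delta(\hat x)+\Delta(x^\circ)+16\lambda R^2\big)+\frac{12\bar\sigma^2}{KM}.$$
By (P3) and the parameter choices in (1),
$$\frac{\operatorname{avg}_i\Phi_i(x^*,z_i)}M\le\frac{384\kappa^2LR^2}{M^2}+\frac{\zeta^2}{384L}+\frac{\bar\sigma R}{\sqrt{KM}}.$$

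**Step 4: Combine.** Substituting into (11) gives
$$\frac{31}{16}\mathbb E\Delta(\hat x)\le\frac{17}{16}\Delta(x^\circ)+\frac{384\kappa^2LR^2}{M^2}+\frac{4LR^2}{KM}+\frac{3\bar\sigma R}{\sqrt{KM}}+\frac{\bar\sigma^2}{32LKM}+7\lambda R^2.$$
Multiplying by $16/31$ proves the lemma. ∎

## Appendix D. Proof of Lemma V.3: Explicit Potentials

### The max norm

For scalars $|x|\le1$ and $y$, define
$$s(y)=\sqrt{y^2+d^{-2}},\qquad h(y)=\int_0^y\operatorname{arsinh}(d\cdot v)\,\mathrm dv,\qquad \phi(x,y)=x^2s(y)+5h(y)+y^2.$$
Since $h''=1/s$, $|s'|\le1$, and $s''\ge0$,
$$\phi_{xx}=2s,\qquad |\phi_{xy}|\le2,\qquad \phi_{yy}\ge5/s+2.$$
Thus $\nabla^2\phi\succeq\operatorname{diag}(s,2)$, and $s\ge1/d$. Adding $xy$ makes the off-diagonal entry at most $3$ in absolute value, while the product of the diagonal entries is at least $10$. Hence $\Phi(x,y)=\sum_j\phi(x_j,y_j)$ satisfies (P1) and (P2).

Finally, $0\le h(y)\le|y|\log(1+2d|y|)$. Therefore
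$$0\le\Phi\le1+\|y\|_1+5\|y\|_1\log(1+2d\|y\|_1)+\|y\|_1^2\le C\log(2d)(1+\|y\|_1^2).$$

### The spectral norm

We use two classical results.

- **Joint convexity of relative entropy [25].** The map $(Z,V)\mapsto\operatorname{tr}Z(\log Z-\log V)$ is convex for $Z\succeq0$ and $V\succ0$.
- **Riesz's interpolation formula [26].** For $j=1,\dots,2J$, let $\varphi_j=(2j-1)\pi/(2J)$ and $\alpha_j=(-1)^{j+1}/(4J\sin^2(\varphi_j/2))$. Then $\sum_j|\alpha_j|=J$, and $P'(0)=\sum_j\alpha_jP(\varphi_j)$ for every trigonometric polynomial $P$ of degree at most $J$.

The first result makes $\operatorname{tr}Z\log V$ a difference of convex functions. The second recovers the bilinear pairing from a short combination of such terms.

**Step 1: Lift to symmetric matrices.** Put $\bar d=d_1+d_2$ and
$$\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
Call a $\bar d\times\bar d$ matrix $Z\succeq0$ a *lift* of $Y$ if its upper right block is $Y/2$. Every lift satisfies $\operatorname{tr}Z\widetilde X=\langle X,Y\rangle$. A singular value decomposition $Y=U\Sigma V^\top$ gives the lift with diagonal blocks $U\Sigma U^\top/2$ and $V\Sigma V^\top/2$. Its trace is $\|Y\|_*$.

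**Step 2: Expand the pairing.** Take $J=3+\lceil2\log_2\bar d\rceil$. Expand the logarithm in a power series and apply Riesz's formula to $\sin^l$ for $l\le J$. For $|v|\le1$, this gives
$$4\sum_j\alpha_j\log\Big(1+\frac{\sin\varphi_j}4v\Big)=v+\sum_{l>J}b_lv^l,\qquad |b_l|\le4^{1-l}.$$
On $\|X\|\le1$ and $Z\succeq0$, define
$$H_0=\operatorname{tr}Z\log(\bar dZ),\qquad H_j=H_0-\operatorname{tr}Z\log\Big(I+\frac{\sin\varphi_j}4\widetilde X\Big).$$
All of these functions are jointly convex in $(X,Z)$. The scalar identity yields
$$\operatorname{tr}Z\widetilde X=4\sum_j\alpha_j(H_0-H_j)-\mathcal R,\qquad \mathcal R=\sum_{l>J}b_l\operatorname{tr}Z\widetilde X^l. \tag{12}$$

**Step 3: Control the remainder.** We have $\sum_{l>J}l^2|b_l|\le8\cdot2^{-J}\le\bar d^{-2}$. Differentiate along a direction $(A,B)$ for $(\widetilde X,Z)$. Since $\|\widetilde X\|\le1$,
$$\big|(\operatorname{tr}Z\widetilde X^l)''\big|\le2l\|A\|_2\|B\|_2+l^2(\operatorname{tr}Z)\|A\|_2^2.$$
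Consequently,
$$|\mathcal R''|\le\bar d^{-2}\big[(1+\operatorname{tr}Z)\|A\|_2^2+\|B\|_2^2\big].$$
The function $\mathcal U=\bar d^{-2}\big[(1+\|\widetilde X\|_2^2+\operatorname{tr}Z)^2+\|Z\|_2^2\big]$ satisfies
$$\mathcal U''\ge\bar d^{-2}\big[4(1+\operatorname{tr}Z)\|A\|_2^2+2\|B\|_2^2\big].$$
So $\mathcal U$ is strongly convex, and $\mathcal U-\mathcal R$ is convex.

**Step 4: Define the potential.** Set
$$\widetilde\Phi(X,Z)=4\sum_j|\alpha_j|(H_0+H_j+2)+\mathcal U,\qquad \Phi(X,Y)=\min_{Z\text{ a lift of }Y}\widetilde\Phi(X,Z).$$
The function $\widetilde\Phi$ is continuous, coercive, and strongly convex. By (12), $\widetilde\Phi+\operatorname{tr}Z\widetilde X$ is convex. Partial minimization over lifts therefore gives (P1) and (P2).

For (P3), let $s=\operatorname{tr}Z$. Then $s\log s\le H_0\le s\log(\bar ds)$ and $|H_j-H_0|\le s$. Since $2s\log s-s\ge-2$,
$$0\le H_0+H_j+2\le C\log(\bar d)(1+s^2).$$
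Also $0\le\mathcal U\le C(1+s^2)$. Using the lift with $s=\|Y\|_*$ proves (P3) with $\kappa\le CJ\log\bar d=O(\log^2(2d))$. ∎

## Appendix E. Proof of Lemma A.4: Hard Instances

It suffices to work in $\mathbb R^r$ with the max norm. Taking the diagonal is a contraction that maps the spectral ball onto the cube. Composing with this map preserves convexity, the smoothness bound, and the variance bound.

### Hidden directions

For an integer $N\le17nKT$, choose $N$ disjoint coordinate blocks of size $b=\lfloor r/N\rfloor$. Let $u_j$ have independent uniform signs on block $j$ and zeros elsewhere. Define
$$z_j(x)=\frac{\langle u_j,x\rangle}{bR},\qquad \eta=\frac1{12N}.$$
Then $|z_j(x)|\le\|x\|/R$. For fixed $x\in\mathcal X$, Hoeffding's inequality gives $\mathbb P(|z_j(x)|>\eta)\le2e^{-b\eta^2/2}$.

We use the following coupling. Fix all randomness other than the $u_j$. Assign to each query, and to the output, a *level* $\ell$ that does not depend on the $u_j$. Call a point of level $\ell$ *typical* if $|z_j|\le\eta$ for all $j>\ell$. Suppose that a truncated oracle has two properties:

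1. When the algorithm uses the truncated oracle, each point of level $\ell$ is a function of $(u_j)_{j\le\ell}$.
2. At typical queries, the truncated and true oracles agree.

By a union bound, all points in the truncated run are typical with probability at least
$$1-2N(nKT+1)e^{-b\eta^2/2}\ge\tfrac34,$$
where we used $r\ge C(nKT)^4$. On this event, induction over the queries shows that the true run coincides with the truncated run. In particular,
$$\text{if the output has level below }N,\text{ then }\ \mathbb P\big(|z_N(\hat x)|\le\eta\big)\ge\tfrac34. \tag{13}$$

### Part (a): Alternating ownership

Take $N=T+1$ and $z_0\equiv1$. Give client $i$ the convex function
$$f_i(x)=\frac{LR^2}{8N}\sum_{\substack{1\le j\le N\\ j\equiv i\ (\mathrm{mod}\ 2)}}\big(z_{j-1}(x)-z_j(x)-2\eta\big)_+^2 .$$
It is $L$-smooth, and it vanishes at $R\sum_ju_j\in\mathcal X$.

In round $t=0,\dots,T-1$, assign level $t+1$ to the queries of clients that own term $t+1$. Assign level $t$ to the other queries, and level $T$ to the output. At level $\ell$, the truncated oracle keeps only the terms $j\le\ell$. Property 1 follows by induction. Property 2 holds because the querying client does not own term $\ell+1$, and all later terms have zero gradient at a typical point.

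If $|z_N|\le\eta$, then $\sum_j(z_{j-1}-z_j-2\eta)\ge1/2$. Each parity class contains at least a third of the clients. By the Cauchy–Schwarz inequality, $f\ge LR^2/(96N^2)$ at such a point. Now (13) proves (a).

### Parts (b), (c), and (e): A smoothed maximum

**Step 1: The objective.** Let $\nu=1+1/\log(3N)$. For $1\le j\le N$, define
$$F_j(z)=\max_{\pi}\Big\{\sum_{l\le j}\pi_l(z_l-4\eta l)-\frac\eta2\|\pi\|_\nu^2\Big\},$$
where $\pi$ ranges over probability vectors on $\{1,\dots,j\}$. Set $F_0=0$ and $F_{N+1}=F_N$.

For $1<\nu\le2$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex in $\|\cdot\|_\nu$ [27]. Also $\|\cdot\|_1\le e\|\cdot\|_\nu$ on $\mathbb R^N$. Hence $F_j$ is convex and $90N\log(3N)$-smooth in the max norm. Its gradient is the maximizing $\pi$.

Put $f^{(j)}(x)=hF_j(z(x))$, and give every client the objective $f^{(N)}$. It is $L$-smooth whenever
$$0\le h\le h_N:=\frac{LR^2}{90N\log(3N)}.$$
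Its value at $-R\sum_ju_j$ is at most $-h$. If $|z_N(x)|\le\eta$, its value at $x$ is at least $-h(4N+3/2)\eta\ge-h/2$. Such a point has error at least $h/2$.

**Step 2: The oracle.** On the simplex, the partial derivatives of $\frac12\|\pi\|_\nu^2$ lie in $[0,1]$. The maximizing $\pi$ is therefore supported on indices $l$ for which $z_l-4\eta l$ is within $\eta$ of its maximum.

Let $j=j(x)$ be the largest index with $|z_j(x)|>\eta$, or $0$ if there is none. Every index $l\ge j+2$ trails index $j+1$ by at least $2\eta$. Hence $\nabla f^{(N)}(x)=\nabla f^{(j+1)}(x)$.

Each query draws an independent gate $\chi\sim\operatorname{Bernoulli}(p)$ and returns
$$\nabla f^{(j)}(x)+\frac\chi p\big(\nabla f^{(j+1)}(x)-\nabla f^{(j)}(x)\big).$$
This oracle is unbiased, and it is exact when $p=1$. Since $\|\nabla f^{(j)}\|_2\le h/(R\sqrt b)$ and $b\ge r/(2N)$, its variance is at most
$$\frac{8Nh^2}{p\,rR^2}. \tag{14}$$

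**Step 3: Levels.** Fix the gates. Let $\ell_0=0$, and let $\ell_{t+1}-\ell_t$ be the largest number of open gates ($\chi=1$) of any client in round $t$. A query in round $t$ has level $\ell_t$ plus that client's number of earlier open gates in the round. The output has level $\ell_T$.

At level $\ell$, the truncated oracle computes $j(x)$ using only indices up to $\ell$. Its answer depends only on $x$ and $(u_j)_{j\le\ell+\chi}$. Both properties of the coupling follow.

**Step 4: Parameters.** For (b), take $p=1$, $N=KT+1$, and $h=h_N$. Then $\ell_T=KT<N$, and (13) gives expected error at least $3h_N/8$.

For (e), take $p=1$, $N=T+1$, and $h=h_N$. Queries of a minibatch method do not depend on answers from the same round. We may therefore assign level $t$ to all queries in round $t$, and level $T$ to the output. The same conclusion follows.

For (c), take
$$N=\lceil16T\log(en)\rceil,\qquad p=\min\Big\{1,\frac N{16KT}\Big\},\qquad h=\min\Big\{h_N,\frac{\bar\sigma R}{\sqrt{128KT}}\Big\}.$$
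Either $p=1$, or (14) is at most $\sigma^2$. So Assumption V.2 holds. For variables $B_i\sim\operatorname{Binomial}(K,p)$, Jensen's inequality gives
$$\mathbb E\max_{i\le n}B_i\le\log\big(n\,\mathbb Ee^{B_1}\big)\le\log n+2Kp.$$
Thus $\mathbb E\ell_T\le N/4$, and $\ell_T<N$ with probability at least $3/4$. By (13), the expected error is at least $(9/16)(h/2)$. This proves (c).

### Part (d): Statistical error

Let $v=\mathbf 1/\sqrt r$ and $s=\sigma/(2\sqrt{nKT})$. Draw a uniform sign $\beta$, and give every client the objective $\beta s\langle v,x\rangle$. The oracle adds Gaussian noise of variance $\sigma^2$ in direction $v$.

The laws of the $nKT$ answers under the two signs have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The error equals
$$s\sqrt rR\Big(1+\beta\frac{\langle v,\hat x\rangle}{\sqrt rR}\Big),$$
and the fraction lies in $[-1,1]$. The expected error is therefore at least $s\sqrt rR/2=\bar\sigma R/(4\sqrt{nKT})$. ∎
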